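# Adaptive Optimal Nonparametric Regression under an Arbitrary Unknown Error Law: the Critical Smoothness is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on an equispaced net with independent, identically distributed centered errors, whose law is restricted only by an exponential tail bound. The minimax $L_2$ rate depends on this law and may be much faster than the classical one. We ask whether one estimator can attain, for every law, the risk available to a statistician who knows that law. Allowing a logarithmic factor in the sample size, this is possible if and only if the smoothness $\beta$ is at most $1/2$. For $\beta>1/2$ every estimator loses a power of $n$, even at a single fixed law.

**Keywords:** adaptive estimation, regression, unknown error law, minimax risk, averaged modulus of smoothness, martingale.

*Mathematics Subject Classification 2020.* 62G08 (Primary), 62C20, 62G20 (Secondary).

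## 1. Introduction

An adaptive estimator performs about as well as one that is given prior information. In regression such information may concern the smoothness of the function or the law of the errors. Much less is known about the second kind.

In (Ostrovsky, Zelikov, 2007) a Fourier–Legendre estimator was proposed for equispaced regression with arbitrary centered errors having exponential-type tails. For smoothness $\beta$ its optimality is measured against the squared rate $n^{-2\beta/(2\beta+1)}$. It was suggested there that optimal adaptive estimators cease to exist below $\beta=1/2$. This rate is optimal for Gaussian errors, but not for many other laws with the same tail bound.

For regular laws, adaptation improves constants and not rates. See (Stone, 1975) for location, and (Linton, Xiao, 2007), (Young, Shah, Samworth, 2026) for nonparametric regression. Minimax rates for regular laws are treated in (Zhao, Yang, 2023).

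In (Hall, Van Keilegom, 2009) and (Jirak, Meister, Reiß, 2014) faster rates were obtained for one-sided errors with power behavior at the endpoint. The latter paper adapts to both the power and the smoothness. The $\rho$-estimators of (Baraud, Birgé, Sart, 2017), (Baraud, Birgé, 2018) give Hellinger-type risk bounds in terms of the complexity of a chosen model for the errors.

For location and linear models, rates optimal law by law are studied in (Kao, Xu, Zhang, 2024), (Compton, Valiant, 2025), (Wang, Gao, 2026), (Compton, Schramm, 2026). The positive results there restrict the shape of the law. Compton and Valiant showed that adaptation in the location model fails already for symmetric unimodal laws.

**In this work the error law is subject to no condition of shape, symmetry or regularity, and need not have a density. The benchmark is the true minimax risk for the known law.**

**We prove that $1/2$ is indeed the critical smoothness for this problem, but with the sides exchanged: optimal adaptive estimators exist for $\beta\le1/2$ and do not exist for $\beta>1/2$.**

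## 2. Problem statement. Notation. Conditions

**R. Regression problem.** We observe
$$y_i=f(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
where the $\xi_i$ are independent with common law $P$. Fix $q,Q>0$. Let $\mathcal P$ be the set of all laws such that
$$(Rq):\qquad \mathbf E\xi=0,\qquad \mathbf P(|\xi|>x)\le2\exp(-(x/Q)^q),\quad x>0 .$$

For an interval $I$ let $e(f,I)=\inf_g\sup_{I\cap[0,1]}|f-g|$, the infimum being over polynomials of degree less than $\beta$. For $\beta\le1$ this is half the oscillation of $f$. Smoothness is measured by the averaged modulus (Sendov, Popov, 1988), in the form
$$\tau(f,t)^2=\int_0^1e\big(f,(x-t,x+t)\big)^2dx .$$
Our classes are
$$W(\beta,L)=\{f:\ \sup|f|\le L,\quad \tau(f,t)\le Lt^\beta\ \text{ for all }t>0\}.$$

These are classes of Riemann-integrable functions with $L_2$-smoothness $\beta$. The modulus $\tau$ dominates the usual one. So by Jackson's inequality (DeVore, Lorentz, 1993), the Fourier–Legendre coefficients satisfy $\sum_{j>N}c_j^2\le CN^{-2\beta}$. For $\beta\le1/2$ this last condition alone does not control the values $f(x_i)$, which is why we use $\tau$.

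With $\|\cdot\|$ the norm of $L_2[0,1]$, put
$$R_n(\tilde f,P)=\sup_{f\in W(\beta,L)}\mathbf E\|\tilde f-f\|^2,\qquad R_n(P)=\inf_{\tilde f}R_n(\tilde f,P).$$
The estimators in the infimum may depend on $P,\beta,L$. Randomized estimators are allowed throughout; averaging removes the randomization without increasing the risk.

**Examples.** Let $\beta\le1$. For Gaussian errors $R_n(P)\asymp n^{-2\beta/(2\beta+1)}$. For uniform errors, blockwise midranges give $R_n(P)\le Cn^{-2\beta/(\beta+1)}$. For errors $\pm1$ they give $R_n(P)\le C(\log n/n)^{2\beta}$. We have no formula for $R_n(P)$ in general and shall not need one.

A sequence of estimators $\hat f_n$ is called *law-adaptive* on $W(\beta,L)$ if there are $C,D,n_0$ such that
$$R_n(\hat f_n,P)\le C\,R_{n'}(P),\qquad n'=\lfloor n/\log^Dn\rfloor,\tag{2.1}$$
for all $P\in\mathcal P$ and $n\ge n_0$.

We first explain informally where the value $1/2$ comes from. One might expect that estimation with accuracy $\varepsilon$ involves $P$ only at resolution $\varepsilon$. This is false. For $\beta\le1$, neighboring values of $f$ typically differ by about $n^{-\beta}$, so pairs of observations expose $P$ down to that resolution. The law thus has about $n^\beta$ relevant parameters, while $f$ has at least $n^{1/(2\beta+1)}$. The two counts coincide at $\beta=1/2$.

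For $\beta>1/2$ we hide useful information in the fine structure of $P$. For $\beta\le1/2$ the difficulty is that this structure is confounded with the roughness of $f$. We therefore learn a law that agrees with $P$ only after both are blurred by unknown random shifts. The shifts can then be found by enumeration, at a cost $\varepsilon^{1/\beta}\le\varepsilon^2$ in risk.

## 3. Formulation of the main results

**Theorem A.** *There are estimators $\hat f_n$, depending only on $q$, that are law-adaptive on $W(\beta,L)$ for every $\beta\in(0,1/2]$ and all $L,Q>0$. In (2.1), $D$ depends only on $\beta,q$, and $C,n_0$ only on $\beta,L,q,Q$.*

Thus $\hat f_n$ adapts to the smoothness and to the error law at once.

**Theorem B.** *Let $\beta>1/2$ and $L,q,Q>0$. There are $\gamma=\gamma(\beta)>0$, $c>0$ and, for all large $n$, finite sets $\mathcal P_n\subset\mathcal P$ such that*
$$R_{n'}(P)\le n^{-2\beta/(2\beta+1)-\gamma}\qquad\text{for all }P\in\mathcal P_n,\quad n^{1-\gamma}\le n'\le n,\tag{3.1}$$
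*whereas*
$$\inf_{\tilde f}\max_{P\in\mathcal P_n}R_n(\tilde f,P)\ge c\,n^{-2\beta/(2\beta+1)}.\tag{3.2}$$

The two theorems give at once:

**Corollary 1.** *Law-adaptive estimators on $W(\beta,L)$ exist if and only if $\beta\le1/2$.*

The obstruction is not caused by the uniformity in $P$ required in (2.1).

**Corollary 2.** *Let $\beta>1/2$. For every sequence of estimators $\tilde f_n$ there is one fixed law $P\in\mathcal P$, with a bounded continuous density, such that for infinitely many $n$*
$$R_n(\tilde f_n,P)\ge n^{\gamma/2}\max_{n^{1-\gamma}\le n'\le n}R_{n'}(P).$$

## 4. Proofs

Throughout, $n$ is large and $C,c$ are positive constants independent of $n,f,P$. We write TV for the total variation distance.

Let $f\in W(\beta,L)$. Suppose that intervals $I\subset[0,1]$ have lengths at most $t$ and contain points $x_I$ that are $d$-separated, where $d\le\min(t,1)$. Then
$$\sum_Ie(f,I)^2\le Ct^{2\beta}/d,\tag{4.1}$$
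because $I\subset(x-2t,x+2t)$ whenever $|x-x_I|<d/2$.

Put $B=(\log n)^{1+2/q}$. By $(Rq)$, both $\mathbf P(|\xi|>B)$ and $\mathbf E|\xi|1\{|\xi|>B\}$ are smaller than any power of $1/n$. So, up to negligible terms, Hoeffding's inequality applies to the errors as if they were bounded by $B$.

**We begin with Theorem A.** Let $\beta\le1/2$.

**STEP 1. Scales.** Put $\varepsilon^2=R_{n'}(P)$, with $n'$ as in (2.1). Then
$$c\,n'^{-\beta}\le\varepsilon\le C\,n'^{-\beta/(2\beta+1)}.\tag{4.2}$$
The lower bound holds because the functions $\pm cn'^{-\beta}\sin(\pi n'x)$ belong to the class and vanish on the net. The upper bound follows from (4.1) by using block means.

Let $\eta=10^{-3}$, and let $K$ be a large constant, fixed in Step 3. Set
$$m=\lceil n'(K\varepsilon)^{1/\beta}\rceil,\qquad M'=n'/m,\qquad S=2\lceil B^2\log^3n\rceil,\qquad M=\lfloor n/(2Sm)\rfloor .$$
For $K$ large, (4.2) gives $K\varepsilon\ge n'^{-\beta}$, and hence
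$$\tfrac12M'^{-2\beta}\le(K\varepsilon)^2\le M'^{-2\beta}.\tag{4.3}$$
If $D=D(\beta,q)$ is large enough, then
$$S\,(m/n)^{2\beta}\log^3n\le\varepsilon^2,\qquad M\ge n^\beta B\log^3n,\qquad B^2m\log^5n\le n\varepsilon^2.\tag{4.4}$$
Indeed, $m/n\le C(n'/n)\varepsilon^{1/\beta}$. This gives the first inequality, and also the third, since $1/\beta\ge2$. By (4.2) we have $\varepsilon^{1/\beta}\le Cn'^{-1/2}$. So $n/m\ge cn^{1/2}\log^{D/2}n$, which gives the second.

Extend each vector $z\in\mathbb R^m$ by zero to $\mathbb Z$, and let $\bar z$ be the mean of its $m$ coordinates. With $\alpha=\lfloor n\beta\rfloor/n$ define the norm
$$|z|_*^2=\max_{1\le k\le m}\Big(\frac mk\Big)^{2\alpha}\frac1m\sum_{i\in\mathbb Z}\operatorname{osc}(z_i,\dots,z_{i+k})^2 .$$
Replacing $\alpha$ by $\beta$ changes it by a factor of at most 2. We have
$$|z|_\infty\le|z|_*\le3m^\beta|z|_\infty,\qquad |(1,\dots,1)|_*\le\sqrt2 .$$
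The first inequality comes from $k=m$. The last holds because at most $2k$ windows cross an end of $\{1,\dots,m\}$, and $2\alpha\le1$.

**STEP 2. A finite list of laws.** Let $\lambda\in[n^{-\beta}/2,n^{-\beta}]$ be a power of 2, and put $\tilde P=P*N(0,\lambda^2)$. For a law $G$ on $\mathbb R$, let $G_z$ denote the translate of $G^{\otimes m}$ by $z$. If $G$ is a convolution with $N(0,\lambda^2)$, then
$$\mathrm{TV}(G_z,G_{z'})\le n^2|z-z'|_\infty.\tag{4.5}$$

There is a set $\mathcal G$ of such convolutions, depending only on $n,q,\lambda$, with
$$\log|\mathcal G|\le Cn^\beta B\log^2n,\tag{4.6}$$
that contains a law $P^\circ$ satisfying $\mathrm{TV}(P^\circ,\tilde P)\le n^{-4}$.

To see this we match moments, as in (Ghosal, van der Vaart, 2001). Condition $P$ on $[-B,B]$ and cut this segment into at most $2B/\lambda+1$ intervals of length at most $\lambda$. Let $j_0=\lceil\log n\rceil$. By Carathéodory's theorem, on each interval $P$ can be replaced by $j_0+1$ atoms with the same moments of orders $0,\dots,j_0$.

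The $j$-th derivative of the standard normal density has $L_1$ norm at most $\sqrt{j!}$. By Taylor expansion, the replacement changes $\tilde P$ by at most $\sum_{j>j_0}(j!)^{-1/2}=o(n^{-4})$. Finally round the atoms and weights to multiples of $n^{-8}$, keeping total mass one. Counting the possible results gives (4.6).

**STEP 3. Localization of the known-law estimator.** Call $G\in\mathcal G$ *admissible at level $A$* if there is a function $T_G:\mathbb R^m\to[-2A,2A]$ such that
$$\int|T_G-\bar z|\,dG_z\le\eta A\qquad\text{whenever }|z|_*\le2A .$$

**Lemma 1.** *There is a constant $A_0\le1$, a power of 2, such that for $K$ large enough $P^\circ$ is admissible at every level $A\in[K\varepsilon,A_0]$.*

**Proof.** Let $c_1\le1$ be a small constant depending on $L$, and take $A_0^2\le c_1/2$. Put
$$\nu=\lfloor c_1M'(K\varepsilon/A)^2\rfloor .$$
By (4.3) and $2\beta\le1$, we have $1\le\nu\le M'$ and $\nu A^2/M'\le c_1M'^{-2\beta}$.

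Take any finitely supported prior on the ball $\{|z|_*\le2A\}$, and draw $z^1,\dots,z^\nu$ from it independently. Let $\zeta^1,\dots,\zeta^\nu$ be independent $N(0,\lambda^2I_m)$ vectors. Replace any of them by zero in the negligible event that its maximum norm exceeds $\lambda\log n$. By (4.4), $|\zeta^b|_*\le\varepsilon$, so $|z^b+\zeta^b|_*\le3A$.

Let $f$ be the step function on the cells $((i-1)/n',i/n']$ whose values are the vectors $z^b+\zeta^b$ written one after another, followed by zeros. We check that $f\in W(\beta,L)$.

- Let $1/(2n')\le t\le1/(2M')$. An interval of length $2t$ meets at most $k+1$ cells, where $k=\lceil2tn'\rceil\le m$, and so at most two of the $\nu$ groups. Hence
$$\tau(f,t)^2\le C(\nu A^2/M')(k/m)^{2\beta}\le Cc_1t^{2\beta}.$$
- Let $t<1/(2n')$. Only single jumps contribute, and the bound for $k=1$ gives $\tau(f,t)^2\le Cc_1(tn')\,n'^{-2\beta}\le Cc_1t^{2\beta}$.
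- Let $1/(2M')<t\le1$. Since $f$ is supported in $[0,\nu/M']$, we have $\tau(f,t)^2\le9A^2(\nu/M'+t)\le Cc_1t^{2\beta}$.

Also $|f|\le3\sqrt{c_1}$, which covers $t>1$. So $f\in W(\beta,L)$ when $c_1$ is small.

Apply an estimator of risk at most $2\varepsilon^2$ for the sample size $n'$. For some $b$, its average over the $b$-th group estimates $\bar z^b+\bar\zeta^b$ with mean square error at most
$$2\varepsilon^2M'/\nu\le4A^2/(c_1K^2).$$
Given $z^b$, the observations in this group have law $\tilde P_{z^b}$, up to a negligible error. The other observations serve only as independent randomization, and $|\bar\zeta^b|\le A/K$.

Thus for every finitely supported prior, the Bayes absolute error for $\bar z$ under $\tilde P_z$ is at most $CA/K$, with $C$ independent of $K$. Apply the minimax theorem on a finite $n^{-8}$-net of the ball. It gives one function whose error is at most $2CA/K$ on the net. By (4.5), the bound extends, with an additional $o(A)$, to the whole ball and to $P^\circ$. Now fix $K$ so that $3C/K\le\eta$ and $10^4/K^2\le\eta$. ∎

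**STEP 4. Learning the law up to a blur.** We use tests between convex hulls (Le Cam, 1973) and minimum distance selection (Yatracos, 1985).

**Lemma 2.** *Let $A\in[K\varepsilon,A_0]$. Let $Z_1,\dots,Z_M$ be independent vectors, all but at most $\eta M$ of which have laws $\tilde P_z$ with $|z|_*\le A$, where $z$ may vary. Without knowing $P$, one can compute from them a function $T:\mathbb R^m\to[-2A,2A]$ that has the following property with probability $1-O(n^{-4})$.*

*There are a number $\mu$ and a random vector $U$, with values and coordinates in $n^{-8}\mathbb Z\cap[-A,A]$, such that*
$$\big|\mathbf E\,T(z+U+\tilde\xi)-\mu-\bar z\big|\le34\eta A\qquad\text{for all }|z|_*\le A.\tag{4.7}$$
*Here $T$ is held fixed, and $\tilde\xi\sim\tilde P^{\otimes m}$ is independent of $U$.*

**Proof.** Let $\mathcal K(G)$ be the convex hull of $\{G_z:|z|_*\le A\}$. By the Hahn–Banach theorem in $L_1$, for each pair $G,G'\in\mathcal G$ there is a function $\psi$ with values in $[0,1]$ such that
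$$\inf_{H\in\mathcal K(G')}\int\psi\,dH-\sup_{H\in\mathcal K(G)}\int\psi\,dH=\mathrm{TV}\big(\mathcal K(G),\mathcal K(G')\big).$$
Fix these $|\mathcal G|^2$ functions and put
$$d(G)=\max_\psi\ \inf_{H\in\mathcal K(G)}\Big|\frac1M\sum_{b}\psi(Z_b)-\int\psi\,dH\Big| .$$
Let $\hat G$ minimize $d$ among the laws admissible at level $A$, and set $T=T_{\hat G}$.

By Hoeffding's inequality, $d(P^\circ)\le3\eta$ outside an event of probability $2|\mathcal G|^2e^{-2M\eta^2}$. By (4.4) and (4.6) this probability is $O(n^{-4})$. Lemma 1 then gives $d(\hat G)\le3\eta$, so $\mathrm{TV}(\mathcal K(P^\circ),\mathcal K(\hat G))\le6\eta$.

Hence there are random vectors $U,U'$ in the ball of radius $A$ such that the laws of $U+\tilde\xi$ and $U'+\xi'$ are within $7\eta$ in TV. Here $\xi'\sim\hat G^{\otimes m}$ is independent of $U'$. The same is true after any translation by $z$. If $|z|_*\le A$, then $|z+U'|_*\le2A$, and admissibility gives
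$$|\mathbf E\,T(z+U'+\xi')-\bar z-\mathbf E\bar U'|\le\eta A .$$
Take $\mu=\mathbf E\bar U'$, and round $\mu$ and $U$ towards zero to the grid. Since the range of $T$ has length at most $4A$, (4.7) follows with the help of (4.5). ∎

Note that (4.7) holds for every $z$ in the ball, including vectors unlike any that occurred in the sample.

**STEP 5. Successive halving of the error.** In this step we use only the observations with odd indices. We add to them independent $N(0,\lambda^2)$ variables, so that their errors have law $\tilde P$.

Divide $(0,1]$ into $M$ equal cells $I_b$. In each cell choose $S$ disjoint *strings* of $m$ consecutive odd design points. Let $f_b$ be a value of $f$ on $I_b$, and let $o_b$ be the oscillation of $f$ there. Let $r_b$ be the largest of $o_b$ and the norms $|\cdot|_*$ of the restrictions of $f-f_b$ to the strings. Treating separately the windows that cross an end of a string, we get
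$$r_b^2\le8o_b^2+C\sum_{k=2^j\le2m}\Big(\frac mk\Big)^{2\beta}\frac1m\sum_{x_i\in I_b}e\big(f,[x_i,x_i+2k/n]\big)^2 .$$
By (4.1) and (4.4),
$$\frac1M\sum_br_b^2\le CS\,(m/n)^{2\beta}\log n\le\varepsilon^2.\tag{4.8}$$

Call a cell *calm at level $A$* if $r_b\le A/100$. For $A\ge K\varepsilon$, all but $\eta M$ cells are calm. We run one round at each level $A=A_0,A_0/2,\dots$ that is at least $K\varepsilon$. There are at most $\log_2n$ rounds. We maintain numbers $g_b$ such that, at the start of the round at level $A$,
$$|g_b-f_b|\le A/4\quad\text{for every cell calm at level }A.\tag{4.9}$$

Initially $g_b$ is the mean of the observations in half of the strings of $I_b$. By the choice of $S$, (4.9) holds for $A_0$ with probability $1-O(n^{-3})$.

Each round uses $h+1$ fresh strings in every cell, where $h=\lceil\log^2n\rceil$. Subtracting $g_b$ from them gives vectors $Z_{b,0},\dots,Z_{b,h}$. Condition on the past and assume (4.9). In a calm cell these vectors have laws $\tilde P_z$ with $|z|_*\le r_b+\sqrt2A/4\le A$.

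Apply Lemma 2 to the vectors $Z_{b,0}$. Draw independent copies $U_1,\dots,U_h$ of $U$, *the same for all cells*, and replace $g_b$ by
$$g_b+\frac1h\sum_{j=1}^hT(Z_{b,j}+U_j)-\mu .$$
The values $U_j,\mu$ are not available to the statistician; Step 6 deals with this.

By (4.7) and Hoeffding's inequality, with probability $1-O(n^{-3})$ the new error in every calm cell is at most
$$r_b+34\eta A+A/20\le A/8 .$$
This is (4.9) for the next level. Moreover, in every cell, calm or not, the round moves $g_b$ by at most $3A$.

At the end truncate the $g_b$ at $\pm\lceil L\rceil$. If $A$ is the last level used at which $I_b$ is calm, the final error is at most $A/8+3A$, and $A\le\max(200r_b,2K\varepsilon)$. If $I_b$ is never calm, then $r_b>A_0/100$ and the error is bounded by a constant. So with probability $1-O(n^{-2})$,
$$\sup_{I_b}|g_b-f|\le C(r_b+\varepsilon)\quad\text{for all }b .$$
By (4.8), the step function $g$ with values $g_b$ then satisfies
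$$\frac1n\sum_{i\text{ even}}\big(g(x_i)-f(x_i)\big)^2\le C\varepsilon^2.\tag{4.10}$$

**STEP 6. Removal of the unknown quantities.** Generate the added noise as $\lambda\zeta_i$, with one standard normal sequence $\zeta_i$. The function $g$ is then determined by the odd observations, the $\zeta_i$ and a *label* $\omega$. The label lists $m,\alpha,\lambda,A_0,\lceil L\rceil$, the number of rounds, and the values $\mu,U_1,\dots,U_h$ of each round.

Consider all labels in which:

- $m\le n$, and $\alpha\in n^{-1}\mathbb Z\cap[0,1/2]$;
- $\lambda$ and $A_0$ are powers of 2 in $[1/n,1]$;
- the truncation level is an integer not exceeding $B$, and there are at most $\log_2n$ rounds;
- the remaining entries lie in $n^{-8}\mathbb Z\cap[-1,1]$.

For a given $m$ there are at most $\exp(Cm\log^4n)$ of them. So $\ell(\omega)=m\log^5n$ satisfies $\sum_\omega e^{-\ell(\omega)}\le1$.

Run Step 5 with every label. Call the result $g_\omega$, and put $g_\omega=0$ if the procedure is not defined. Using a complexity penalty in the manner of (Barron, Cover, 1991), choose $\hat\omega$ to minimize
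$$\sum_{i\text{ even}}\big(y_i-g_\omega(x_i)\big)^2+4B^2\ell(\omega).$$
*The estimator $\hat f_n(x)$ is the value of $g_{\hat\omega}$ at the even design point nearest to $x$.* Its definition involves only $n$ and $q$.

Write $u_{\omega i}=g_\omega(x_i)-f(x_i)$, and let the following sums run over even $i$. The even errors are independent of all the $g_\omega$. By Hoeffding's lemma and a union bound, with probability $1-O(n^{-2})$,
$$2\Big|\sum u_{\omega i}\xi_i\Big|\le\frac12\sum u_{\omega i}^2+4B^2\ell(\omega)+CB^2\log n\qquad\text{for all }\omega .$$
On this event, for every $\omega$,
$$\sum u_{\hat\omega i}^2\le3\sum u_{\omega i}^2+CB^2\ell(\omega).$$
Take for $\omega$ the label produced in Step 5. By (4.10) and the last inequality in (4.4), the right side is at most $Cn\varepsilon^2$. By (4.1) and (4.2),
$$\|\hat f_n-f\|^2\le C\varepsilon^2+Cn^{-2\beta}\le C\varepsilon^2 .$$
The exceptional events add $O(B^2n^{-2})=o(\varepsilon^2)$ to the risk. Theorem A is proved. ∎

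**We now turn to Theorem B.** Let $\beta>1/2$. The notation of Steps 1–6 is no longer in force.

**STEP 7. The laws.** Define $x_*$ by $2\exp(-(x_*/Q)^q)=1$. Call a positive bounded continuous density $p_0\in\mathcal P$ a *base* if it is constant on an interval inside $[-x_*,x_*]$ and, for small $t$,
$$\int\frac{(p_0(y-t)-p_0(y))^2}{p_0(y)}\,dy\le Ct^2.\tag{4.11}$$
An example is $p_0(y)\propto\exp(-(|y|/y_0-1)_+^{q+2})$ with $y_0$ small.

Fix a base; constants may now depend on it. Rescaling the observations changes only $L$ and $Q$, so we may assume that the interval of constancy has length 3. We write it as $[-1,2]$; otherwise one translates the function $s$ below.

Put $\varepsilon_*=n^{-\beta/(2\beta+1)}$ and $M_*=n\varepsilon_*^2=n^{1/(2\beta+1)}$. Let $\kappa=\kappa(\beta)>0$ be small, and let $\gamma=\kappa\min(2\beta-1,1)/7$. Choose powers of two $J,F,N$ and a number $a>0$ as follows. In both cases $J\asymp n^\gamma/\varepsilon_*$, and
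$$\begin{aligned}
\beta\le1:&\qquad JF\asymp M_*n^{7\kappa},\quad N\asymp n^{\beta-\kappa},\quad a^4=FM_*n^{2\kappa-1};\\
\beta>1:&\qquad F=1,\quad N=J,\quad a^2=M_*n^{2\kappa-1}.
\end{aligned}$$
Then $a\to0$. In the first case $F\to\infty$, and $N/(JF)\to\infty$ because $\beta>1/(2\beta+1)$. Put $\delta=1/(3N)$.

Divide the sites $0,\dots,N-1$ into $J$ consecutive zones of equal length. Given $JF$ signs $\sigma=(\sigma_{j,v})$, put $w_x=\sigma_{j,\,x\bmod F}$ for $x$ in zone $j$, and $w_x=0$ for all other integers. Each zone thus repeats its own pattern of period $F$.

Let $\chi_0$ be a nonzero Lipschitz function supported in $[0,1]$, and put
$$\chi(y)=\chi_0(y)-2\chi_0(y-1)+\chi_0(y-2),\qquad \Theta(t)=\frac13\int\chi(y)\chi(y+t)\,dy .$$
Normalize $\chi_0$ so that $\Theta(0)=1$. The function $\Theta$ is Lipschitz and vanishes for $|t|\ge3$. Define
$$s_\sigma(y)=\sum_xw_x\,\chi(y/\delta-3x),\qquad p_\sigma=p_0+a\,s_\sigma .$$
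The function $s_\sigma$ is bounded, is supported in $[0,1]$, and has zero moments of orders 0 and 1. Hence $p_\sigma\in\mathcal P$.

For two sign arrays $\sigma,\sigma'$ we have
$$H(u):=\int s_\sigma(y)s_{\sigma'}(y+u)\,dy=\sum_l\Gamma_l\,\Theta(u/\delta-3l),\qquad \Gamma_l=\frac1N\sum_xw_xw'_{x+l}.\tag{4.12}$$

Call $\sigma$ *regular* if it has two properties. First, for $\sigma'=\sigma$ and all $l$,
$$\Big|\Gamma_l-1\{F\text{ divides }l\}\,(1-|l|J/N)_+\Big|\le C\sqrt{\frac{\log n}{JF}}.\tag{4.13}$$
Second, for every set $X$ of at most $2F$ consecutive integers,
$$\sup_t\Big|\sum_{x\in X}w_xe^{itx}\Big|^2\le CF\log n.\tag{4.14}$$

A uniformly random $\sigma$ is regular with probability tending to one. Indeed, the term subtracted in (4.13) is $\mathbf E\Gamma_l$, and changing one sign changes $\Gamma_l$ by at most $4/(JF)$. So the bounded differences inequality applies. In (4.14) each sign occurs at most twice, and we apply Hoeffding's inequality on a grid of $n^2$ values of $t$.

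Let $\mathcal P_n$ consist of the laws $p_\sigma$ with $\sigma$ regular.

**STEP 8. The known law: proof of (3.1).** Fix a regular $\sigma$, write $s=s_\sigma$, and take $\sigma'=\sigma$ in (4.12). Since $p_0$ is constant on $[-1,2]$,
$$\mathbf E\,s(\xi+u)=aH(u),\qquad|u|\le1 .$$

Divide $(0,1]$ into $M=\lceil M_*n^\kappa\rceil$ equal cells $I$, each containing about $m=n'/M$ design points. Put $r=n^\gamma m^{-1/2}$. Then $1/J=o(r)$ and $r^2\le C\varepsilon_*^2n^{\kappa+3\gamma}\to0$.

Let $\tilde g_I$ be the least squares polynomial of degree less than $\beta$ on $I$. It reproduces polynomials and has weights $O(1/m)$. So with probability $1-O(n^{-2})$,
$$\sup_I|\tilde g_I-f|\le Ce(f,I)+r/2\qquad\text{for all }I.\tag{4.15}$$

On each cell fix a $1/n$-net, in the uniform norm, of the polynomials of degree less than $\beta$ bounded there by $2L$. It can be taken with $n^{O(1)}$ elements. Among its elements $g$ within distance $r$ of $\tilde g_I$, maximize the statistic $Z(g)$ defined below. If there are no such elements, keep $\tilde g_I$. Truncate the result at $\pm L$.

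The expansions of $Z(g)$ below hold with probability $1-O(n^{-2})$, simultaneously for all cells and all net elements with $\sup_I|f-g|\le1/2$.

*Case $\beta>1$.* Let $Z(g)$ be the average of $a^{-1}s(y_i-g(x_i))$ over the cell, and put $\Psi=H$. We have $ma^2\ge cn^{\kappa-\gamma}$. By Hoeffding's inequality, $Z(g)$ equals the average of $\Psi(f(x_i)-g(x_i))$ up to $o(1)$.

*Case $\beta\le1$.* Now $g$ is a constant. Since the phase of the pattern is unknown, we use a quadratic statistic averaged over shifts, as in multi-reference alignment (Bandeira, Niles-Weed, Rigollet, 2020). Put
$$\mathsf K(y,y')=\int_0^{9F}s(y-t\delta)\,s(y'-t\delta)\,dt,\qquad \Psi(u)=\int_0^{9F}H(u-t\delta)^2dt .$$
Split the cell into disjoint pairs of neighboring design points. Let $Z(g)$ be the average of $a^{-2}\mathsf K(y_i-g,y_{i+1}-g)$ over these pairs.

By (4.12) and (4.13), the function $t\mapsto H(u-t\delta)$ on $[0,9F]$ consists of a bounded number of disjoint multiples of translates of $\Theta$, and a remainder. The squared $L_2$ norm of the remainder is $O(\log n/J)$. The same decomposition bounds the $L_2$ norm of the derivative in $t$ by a constant. Hence, for $|u|,|u'|\le1/2$,
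$$a^{-2}\,\mathbf E\,\mathsf K(\xi_1+u,\xi_2+u')=\int_0^{9F}H(u-t\delta)H(u'-t\delta)\,dt=\Psi(u)+O(|u-u'|/\delta).$$
Also $|\mathsf K|\le CF$. Since $p_\sigma$ is bounded,
$$\mathbf E\,\mathsf K^2\le C\int_0^{9F}\!\!\int_0^{9F}H((t-t')\delta)^2\,dt\,dt'\le CF .$$
We have $ma^4/F\ge cn^{\kappa-\gamma}$. By Bernstein's inequality, $Z(g)$ equals the average of $\Psi(f(x_i)-g)$ over the pairs, up to $O(d_I/\delta)+o(1)$. Here $d_I$ is the average of $|f(x_{i+1})-f(x_i)|$ over the pairs.

*In both cases*, (4.12) and (4.13) show that
$$|\Psi|\le C,\qquad \Psi(u)\ge c\ \text{ for }|u|\le c/J,\qquad \Psi(u)=o(1)\ \text{ uniformly for }|u|\ge2/J .$$
For the middle property in the second case, note that $F\delta=o(1/J)$. So $[0,9F]$ contains a whole translate of $\Theta$ with coefficient at least $1/2$.

Let $c_2$ be a small constant. Call $I$ *good* if $e(f,I)\le c_2/J$ and, when $\beta\le1$, also $d_I\le c_2\delta$. On a good cell some net element $g^*$ satisfies $\sup_I|f-g^*|\le2c_2/J$. By (4.15) it takes part in the maximization, and $Z(g^*)\ge c/2$.

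For the maximizer $g$, the average of $\Psi(f-g)$ is therefore at least $c/4$. So $|f-g|\le2/J$, and hence $|g-g^*|\le3/J$, on a fixed positive fraction of the design points of $I$. Lagrange interpolation at $\lceil\beta\rceil$ well separated points among them gives $\sup_I|g-f|\le C/J$.

On the other cells the error is at most $Ce(f,I)+2r$. By (4.1) and Chebyshev's inequality, the first condition for goodness fails on a fraction at most $CJ^2M^{-2\beta}\le Cn^{2\gamma-2\beta\kappa}$ of the cells. The second fails on a fraction at most $Cn'^{-2\beta}\delta^{-2}\le Cn^{2\gamma-2\kappa}$. The risk is thus at most
$$C\varepsilon_*^2\big(n^{-2\gamma}+n^{-2\beta\kappa}+n^{5\gamma-(2\beta-1)\kappa}+n^{5\gamma-\kappa}\big)\le C\varepsilon_*^2n^{-2\gamma}.$$
This proves (3.1).

**STEP 9. The unknown law: reduction to a second moment.** Let $c_3$ be a small constant. Take sums of disjoint smooth bumps of width $1/\lceil M_*\rceil$ and height $c_3\varepsilon_*$. The Varshamov–Gilbert bound (Tsybakov, 2009) gives $e^{cM_*}$ such functions $g\in W(\beta,L/2)$, at mutual $L_2$ distances at least $cc_3\varepsilon_*$. Here $c$ does not depend on $c_3$.

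We put $f=g+\theta$, where $\theta$ is a random function such that, with probability tending to one,
$$\theta\in W(\beta,L/2),\qquad\sup|\theta|=o(\varepsilon_*).\tag{4.16}$$
Let $\sigma$ be uniform and independent of $\theta$. Condition $\theta$ on (4.16) and $\sigma$ on being regular. Let $\mathbb P_g$ be the resulting mixture law of the observations, and let $\mathbb P_0=p_0^{\otimes n}$.

We bound the second moment of the likelihood ratio, following the method of (Ingster, Suslina, 2003). For small $t,t'$, the functions $p_0(\cdot-t)-p_0$ and $s_{\sigma'}(\cdot-t')$ have disjoint supports. So by (4.11),
$$\int\frac{p_\sigma(y-t)\,p_{\sigma'}(y-t')}{p_0(y)}\,dy\le1+C|tt'|+\frac{a^2}{p_0(0)}H(t-t').$$
Use $1+x\le e^x$ and then remove the conditioning. This gives
$$\int\frac{(d\mathbb P_g)^2}{d\mathbb P_0}\le16\,e^{Cc_3^2M_*}\,\mathcal E,\qquad 
\mathcal E=\mathbf E\,1\{\sigma'\text{ regular}\}\exp\Big(\frac{a^2}{p_0(0)}\sum_{i=1}^nH\big(\theta(x_i)-\theta'(x_i)\big)\Big),$$
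where $(\sigma,\theta)$ and $(\sigma',\theta')$ are independent unconditioned copies. It suffices to choose $\theta$ so that
$$\mathcal E\le e^{o(M_*)}.\tag{4.17}$$

Indeed, the Kullback divergence of $\mathbb P_g$ from $\mathbb P_0$ is then at most $Cc_3^2M_*+o(M_*)$. By Fano's inequality, any rule for identifying $g$ errs with average probability at least
$$1-\frac{Cc_3^2M_*+o(M_*)+\log2}{cM_*},$$
which exceeds $1/2$ for small $c_3$. Since $\|f-g\|=o(\varepsilon_*)$, this yields (3.2).

For $\beta>1$ take $\theta=0$. This easier case resembles the hidden staircase argument of (Compton, Valiant, 2025). Here $H(0)=\Gamma_0$ is a mean of $J$ independent signs, so
$$\log\mathcal E\le Cn^2a^4/J\le CM_*\,n^{4\kappa+(1-\beta)/(2\beta+1)}=o(M_*).$$

**STEP 10. The case $1/2<\beta\le1$.** Here $\theta$ must conceal the pattern from single observations. We use a random walk.

Let $k=\lceil n^{3\kappa}\rceil$ and $T=\lceil n^{1+\kappa}/(kM_*)\rceil$. Cut the design into segments of $kT$ points, the last one possibly shorter. There are $o(M_*)$ segments. On each segment, independently, $\theta$ starts from zero and makes a symmetric step $\pm\delta/2$ after every $k$ points. Between design points it is linear.

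*Verification of (4.16).* With probability tending to one, all increments of the walks over $d$ steps are at most $\delta\sqrt d\log n$, for every $d$. Note that $\delta^2/k\asymp n^{-2\beta-\kappa}$. Therefore
$$\sup|\theta|\le Cn^{-\beta}\varepsilon_*^{-1}\log n=o(\varepsilon_*),$$
because $\beta>1/2$.

For $t\ge1/n$, there are three contributions to $\tau(\theta,t)^2$.

- The windows meeting a restart have centers in a set of measure $O(nt/(kT))$, and oscillation $O(\delta\sqrt T\log n)$.
- If $nt\le k$, the other windows meeting a step have centers in a set of measure $O(nt/k)$, and oscillation $O(\delta)$.
- If $nt>k$, the other windows have oscillation $O(\delta\sqrt{nt/k}\,\log n)$.

For $t<1/n$ we use linearity between design points. Altogether,
$$\tau(\theta,t)^2\le C\min\{nt,(nt)^2\}\,n^{-2\beta-\kappa}\log^2n=o(t^{2\beta})$$
uniformly in $t$, since $1\le2\beta\le2$. This proves (4.16).

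*A bound on the correlations.* Fix a regular $\sigma'$ and a set $X$ of $F$ consecutive integers. Consider the linear map $\mathsf L_X:\sigma\mapsto(\Gamma_l)_{l\in X}$ on $\mathbb R^{JF}$, with Euclidean norms.

For $z\in\mathbb R^X$ put $v_x=\sum_{l\in X}z_lw'_{x+l}$. By (4.14) and Parseval's identity, the sum of $v_x^2$ over $F$ consecutive sites is at most $CF|z|^2\log n$. So the sum over all $N$ sites is at most $CN|z|^2\log n$. Now $\langle z,\mathsf L_X\sigma\rangle=N^{-1}\sum_xw_xv_x$ and $|w|^2=N|\sigma|^2/(JF)$. It follows that
$$\|\mathsf L_X\|^2\le\frac{C\log n}{JF},\qquad \Sigma:=\max_X|\mathsf L_X\sigma|^2\le C\log n\tag{4.18}$$
for every sign array $\sigma$.

*Averaging over the walks.* Fix $\sigma$ too. On one segment, let $Y_d$ be the value of $\theta-\theta'$ after $d$ steps. It moves by $\pm\delta$ with probability $1/4$ each, and otherwise stays in place.

By construction, $s_{\sigma'}$ is a second difference with step $\delta$. Hence so is $H$:
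$$H(u)=V(u+\delta)-2V(u)+V(u-\delta),\qquad|V(u)|\le C\sum_{|3l-u/\delta|\le3}|\Gamma_l|\le C .$$
Consequently
$$\sum_{d<T}H(Y_d)=4\big(V(Y_T)-V(Y_0)-\mathcal M_T\big),$$
where $\mathcal M$ is the martingale with increments $V(Y_{d+1})-\mathbf E[V(Y_{d+1})\mid Y_d]$.

Put $b=ka^2/p_0(0)=o(1)$ and $V_*(u)=\max_{j=0,\pm1}|V(u+j\delta)|$. By Hoeffding's lemma, $\exp\big(-8b\mathcal M_T-32b^2\sum_{d<T}V_*(Y_d)^2\big)$ has mean at most one. The Cauchy–Schwarz inequality gives
$$\mathbf E\exp\Big(b\sum_{d<T}H(Y_d)\Big)\le C\Big[\mathbf E\exp\Big(32b^2\sum_{d<T}V_*(Y_d)^2\Big)\Big]^{1/2}.\tag{4.19}$$
The walk has thus replaced a term of order $b$ by one of order $b^2$.

The sum of $V_*^2$ over any $F$ consecutive points of $\delta\mathbb Z$ is at most $C\Sigma$. From any starting point, the law of $Y_d$ is unimodal, with largest atom $O((d+1)^{-1/2})$. Split the lattice into runs of $F$ points on both sides of the mode. Outside the two central runs, the largest atom in a run is at most the average atom in the preceding one. Hence
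$$\mathbf E\,V_*(Y_d)^2\le C\Sigma\big((d+1)^{-1/2}+1/F\big).$$
So, from any starting point, $32b^2\sum_{d<F^2}V_*(Y_d)^2$ has mean at most $\vartheta=Cb^2F\Sigma$. By (4.18) and $\beta>1/2$,
$$\vartheta\le Cn^{22\kappa+(2-4\beta)/(2\beta+1)}\log n\to0 .$$

We now use the argument of (Khas'minskii, 1959). Ordering the times and applying the Markov property shows that the $j$-th moment of this sum is at most $j!\,\vartheta^j$. Its exponential moment is therefore at most $(1-\vartheta)^{-1}\le e^{2\vartheta}$.

Apply this to at most $T/F^2+1$ successive time intervals. The right side of (4.19) is then at most $\exp(C+Cb^2T\Sigma/F)$. The same bound holds for the last segment, where an incomplete group of fewer than $k$ points costs only a bounded factor. Multiplying over the segments,
$$\mathcal E\le e^{o(M_*)}\,\mathbf E\,1\{\sigma'\text{ regular}\}\,e^{\Lambda\Sigma},\qquad \Lambda=Cnka^4/F\asymp M_*n^{5\kappa}.$$

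*Averaging over the signs.* By (4.18) and $JF\asymp M_*n^{7\kappa}$, we have $\Lambda\|\mathsf L_X\|^2\le1/4$. Let $\zeta$ be a standard normal vector in $\mathbb R^X$. Using $\cosh x\le e^{x^2/2}$,
$$\mathbf E_\sigma e^{\Lambda|\mathsf L_X\sigma|^2}
=\mathbf E_\zeta\mathbf E_\sigma e^{\sqrt{2\Lambda}\,\langle\zeta,\mathsf L_X\sigma\rangle}
\le\big(1-2\Lambda\|\mathsf L_X\|^2\big)^{-F/2}\le\exp\Big(\frac{C\Lambda\log n}{J}\Big).$$
At most $3N$ sets $X$ give a nonzero map, and $\Lambda\log n/J=o(M_*)$. Summing over these sets proves (4.17). Theorem B is proved. ∎

**Proof of Corollary 2.** Truncating $\tilde f_n$ at $\pm L$ does not increase its risk, so assume this done. Steps 7–10 apply to every base, with the same $\gamma$. Each $p_\sigma$ is again a base: the perturbation is small and Lipschitz, and it leaves part of the interval of constancy untouched.

Starting from any base $p^{(0)}$, we can therefore choose inductively rapidly increasing $n_j$ and bases $p^{(j)}$ with two properties. The law $p^{(j)}$ satisfies (3.1) at $n=n_j$, and
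$$R_{n_j}(\tilde f_{n_j},p^{(j)})\ge n_j^{-2\beta/(2\beta+1)}/\log n_j .$$
Since $a\to0$, we can also arrange that $\sup|p^{(j+1)}-p^{(j)}|\le2^{-j}n_j^{-3}$.

All perturbations are supported in $[-x_*,x_*]$. So the uniform limit is a bounded continuous density of a law $P\in\mathcal P$. Replacing $p^{(j)}$ by $P$ changes the risk of any truncated estimator, at sample sizes up to $n_j$, by $O(n_j^{-2})$. This is negligible in both bounds, and the corollary follows. ∎

## 5. Concluding remarks

**Remark 1.** The estimator of Theorem A searches exponentially large lists. It establishes what is statistically possible and is not a practical algorithm. We do not know whether (2.1) can be attained in polynomial time, or with $D=0$.

**Remark 2.** Lemma 1 uses the fact that $L_2$-type classes with $\beta\le1/2$ allow many jumps and uneven roughness. The proof does not give the analogous statement with the minimax risk over a Hölder ball as benchmark. Both theorems also use the equispaced design. Under a random design some pairs of points are much closer than $1/n$, and the critical smoothness may be different.

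## References

Bandeira A., Niles-Weed J., Rigollet P. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020, v. 2, 25–75.

Baraud Y., Birgé L. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 2018, v. 46, 3767–3804.

Baraud Y., Birgé L., Sart M. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017, v. 207, 425–517.

Barron A., Cover T. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991, v. 37, 1034–1054.

Compton S., Schramm T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

Compton S., Valiant G. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

DeVore R., Lorentz G. *Constructive Approximation.* Springer, 1993.

Ghosal S., van der Vaart A. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001, v. 29, 1233–1263.

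Hall P., Van Keilegom I. Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 2009, v. 15, 614–633.

Ingster Yu., Suslina I. *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, 2003.

Jirak M., Meister A., Reiß M. Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, 2014, v. 42, 1970–2002.

Kao Y.-C., Xu M., Zhang C.-H. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Conference on Learning Theory*, 2024.

Khas'minskii R. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959, v. 4, 309–318.

Le Cam L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973, v. 1, 38–53.

Linton O., Xiao Z. A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, 2007, v. 23, 371–413.

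Ostrovsky E., Zelikov Y. Adaptive optimal nonparametric regression and density estimation based on Fourier–Legendre expansion. arXiv:0706.0881, 2007.

Sendov B., Popov V. *The Averaged Moduli of Smoothness.* Wiley, 1988.

Stone C. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 1975, v. 3, 267–284.

Tsybakov A. *Introduction to Nonparametric Estimation.* Springer, 2009.

Wang Q., Gao C. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

Yatracos Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985, v. 13, 768–774.

Young E., Shah R., Samworth R. Outrigger local polynomial regression. arXiv:2603.11282, 2026.

Zhao B., Yang Y. Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399, 2023.
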